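# Finding a Two-Regime Summary under Convex Loss: Sharp Bounds on Loss Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-regime summary replaces a law on the line by a cutoff and two levels that minimize a convex residual loss. For a law with at most $m$ atoms, the scan of Nistor and Popescu finds an $\varepsilon$-optimal cutoff with $O(m^2\log(1/\varepsilon))$ evaluations of the loss and its derivatives. We determine how many evaluations are necessary, up to absolute constants, for large $m$ and small $\varepsilon$. The law is supported in $[0,1]$, and the loss is $1$-Lipschitz on $[-1,1]$ and accessible only through evaluations. The deterministic complexity is $\varepsilon^{-1/2}$ for $\varepsilon\ge m^{-4}$ and $m^2\log(2/(m^4\varepsilon))$ otherwise. The scan is therefore optimal among deterministic methods when $\varepsilon\le m^{-5}$. The randomized complexity is successively $\varepsilon^{-1/2}$, $m^{1/5}\varepsilon^{-2/5}$ and $m^2\log(1/\varepsilon)/\log m$, with transitions at $\varepsilon=m^{-2}$ and $\varepsilon=m^{-9/2}$. The lower bounds hold for smooth strongly convex losses. We also construct one smooth, strongly convex, polynomial-time computable loss for which a truly subquadratic high-precision algorithm on weighted laws would give an exponential speedup for circuit satisfiability.

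## 1. Introduction

A loss distribution can be summarized by a moderate level, a severe level, and the boundary between them. Nistor and Popescu [13] choose these three numbers by solving

$$
\inf_{a,b,c}\ \mathbb E\big[G(X-a)\mathbf 1_{\{X\le c\}}+G(X-b)\mathbf 1_{\{X>c\}}\big] \tag{1}
$$

for a convex residual loss $G$. Their stability theory justifies replacing the law of $X$ by a law with $m$ atoms, and they solve the resulting problem by scanning its $m-1$ splits. For quadratic, check, expectile and Huber losses the scan takes nearly linear time. For a general smooth convex loss their bound is $O(m^2N)$, where $N$ is the number of bisection steps for one center. The bound has three factors: the splits, the atoms in a block, and the bisection steps. We ask whether any of them can be removed.

Problem (1) is also two-level scalar quantization, or clustering on the line with two clusters. Dynamic programming for such problems goes back to Fisher [5]. Wu [18] obtained linear time for quadratic loss, sorted data and a fixed number of levels, and Grønlund et al. [6] extended this to absolute loss and all Bregman divergences. Wu and Zhang [19] accelerated quantizer design for general distortions. The linear-time methods compute block costs from a few prefix sums, and a general translation-invariant loss has no such formula. Assumptions on the law can also help. For quadratic loss and log-concave masses on a lattice, at most two adjacent splits are optimal [12]. We know of no earlier superlinear lower bound on the number of loss evaluations for (1).

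Finding the center of one block is a convex finite-sum problem. Lower bounds for finite sums were proved by Agarwal and Bottou [1] and by Woodworth and Srebro [17], and Hannah et al. [7] showed that randomization can save a logarithmic factor for well-conditioned sums. The constructions in [1, 17] use many dimensions and separately chosen summands. In (1) the variable is scalar, every summand of every block is a translate of the same function, and neighboring blocks differ by one atom. An evaluation made for one split might therefore serve many others.

Our main construction shows that, in the worst case, it does not. We build a law with linearly many exactly tied quadratic splits and quadratically many well-separated residuals. Perturbing the loss near these residuals places an independent finite-sum problem in each split. It follows that all three factors in $O(m^2N)$ are necessary for deterministic algorithms at high accuracy. This remains true for equally weighted atoms, for losses of condition number at most three, and when each evaluation reveals all derivatives. At lower accuracy, or with randomization, the scan can be improved. We give algorithms that match the lower bounds up to constants in every range.

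These bounds are unconditional and count evaluations of an unknown loss. The same construction gives a conditional bound on running time for one fixed, explicitly known loss.

Section 2 defines the model and states the main theorem. Section 3 contains the construction, Section 4 the lower bounds, and Section 5 the matching algorithms. Section 6 treats the fixed loss, and Section 7 discusses scope and limitations. Four longer proofs are in the appendix.

## 2. Mathematical framework

### 2.1 Splits and block objectives

**Assumption 2.1.** The loss $G:\mathbb R\to[0,\infty)$ is convex, vanishes exactly at $0$, and satisfies $|G'_\pm|\le1$ on $[-1,1]$. The law is

$$
\mu=\sum_{i=1}^n p_i\delta_{x_i},\qquad 0\le x_1<\dots<x_n\le1,\qquad p_i>0,\qquad 2\le n\le m .
$$

The numerical bounds are normalizations. For support diameter $\Delta$ and derivative bound $L$ on $[-\Delta,\Delta]$, replace the accuracy $\varepsilon$ below by $\varepsilon/(L\Delta)$.

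A *block* is a nonempty prefix or suffix $B$ of $\{1,\dots,n\}$. Put

$$
f_B(a)=\sum_{i\in B}p_iG(x_i-a),\qquad v_B=\min_a f_B(a).
$$

The function $f_B$ is convex, and its minimizers lie in the convex hull of the atoms of $B$. The split after $x_j$, for $1\le j<n$, has cost

$$
C_j=v_{\{1,\dots,j\}}+v_{\{j+1,\dots,n\}} .
$$

The value of (1) is $\min_jC_j$. A split is *$\varepsilon$-optimal* if its cost exceeds this minimum by at most $\varepsilon$.

### 2.2 Queries and evaluation complexity

An algorithm knows $\mu$, $m$ and $\varepsilon$. A *query* at $u$ returns $G(u)$, $G'_-(u)$ and $G'_+(u)$. Queries may be adaptive, and all other computation is free.

**Definition 2.2 (Evaluation complexity).** Let $D(m,\varepsilon)$ be the least query budget with which a deterministic algorithm returns an $\varepsilon$-optimal split for every instance satisfying Assumption 2.1. Let $R(m,\varepsilon)$ be the corresponding budget for randomized algorithms that succeed with probability at least $2/3$ on every instance.

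In the lower bounds we allow *germ queries*. Their only restriction is that two losses which agree in a neighborhood of $u$ receive the same answer at $u$. The symbol $\asymp$ denotes equality up to positive absolute factors.

**Theorem 2.3 (Sharp evaluation complexity).** *There are absolute constants $m_0$ and $\varepsilon_0>0$ such that, for $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$
D(m,\varepsilon)\asymp
\begin{cases}
\varepsilon^{-1/2},&\varepsilon\ge m^{-4},\\[1mm]
m^2\log\dfrac{2}{m^4\varepsilon},&\varepsilon\le m^{-4},
\end{cases}
$$

*and*

$$
R(m,\varepsilon)\asymp
\begin{cases}
\varepsilon^{-1/2},&\varepsilon\ge m^{-2},\\[1mm]
m^{1/5}\varepsilon^{-2/5},&m^{-9/2}\le\varepsilon\le m^{-2},\\[1mm]
m^2\,\dfrac{\log(1/\varepsilon)}{\log m},&\varepsilon\le m^{-9/2}.
\end{cases}
$$

*The lower bounds remain valid for germ queries and for $C^\infty$ losses with $1/3\le G''\le1$. The deterministic lower bound remains valid when, in addition, all atoms have equal weight.*

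The lower bounds are proved in Section 4 and the upper bounds in Section 5. In particular,

$$
D(m,\varepsilon)\asymp m^2\log(1/\varepsilon)\qquad(\varepsilon\le m^{-5}),
$$

which is the cost of the scan in [13].

## 3. Tied splits and independent perturbations

It is convenient to work with laws on $[-3/2,3/2]$ and smooth losses satisfying $G(0)=G'(0)=0$ and $1\le G''\le3$. The substitution

$$
x\mapsto \frac x3+\frac12,\qquad G\mapsto \frac{G(3\,\cdot)}{27} \tag{2}
$$

gives an instance satisfying Assumption 2.1, with second derivative in $[1/3,1]$. It divides all costs by $27$.

### 3.1 A law with many tied splits

Fix integers $h,K\ge1$, numbers $5/4\ge s_0>s_1>\dots>s_K\ge4/5$, and $\rho>0$ with

$$
4h\rho\le\min\Big\{\frac1{100},\ \min_{1\le j\le K}(s_{j-1}-s_j)\Big\}. \tag{3}
$$

Set

$$
P_j=\frac1{1+s_j^2},\qquad y_j=\frac{1-s_{j-1}s_j}{s_{j-1}+s_j},\qquad e_i=(2i-h-1)\rho,
$$

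and define

$$
\mu=\frac{P_0}{h}\sum_{i=1}^h\delta_{-s_0+e_i}
+\sum_{j=1}^K(P_j-P_{j-1})\delta_{y_j}
+\frac{1-P_K}{h}\sum_{i=1}^h\delta_{1/s_K+e_i}. \tag{4}
$$

We call the three parts the left cluster, the middle atoms and the right cluster. The offsets $e_i$ sum to zero and satisfy $|e_i|\le(h-1)\rho$. The function $(1-st)/(s+t)$ strictly decreases in each variable, so $-9/40\le y_1<\dots<y_K\le9/40$. Thus $\mu$ has $2h+K$ distinct atoms, all in $[-1.26,1.26]$.

For $0\le j\le K$, *middle split $j$* puts the left cluster and $y_1,\dots,y_j$ in the lower block. Every other split cuts one of the clusters.

**Proposition 3.1 (Exact ties).** *For $G(u)=u^2$, middle split $j$ has lower mass $P_j$, centers $-s_j$ and $1/s_j$, and cost $C_*=\operatorname{Var}(\mu)-1<0.6$.*

*Proof.* Direct calculation gives

$$
(P_j-P_{j-1})y_j=\frac{(s_{j-1}-s_j)(1-s_{j-1}s_j)}{(1+s_{j-1}^2)(1+s_j^2)}=s_{j-1}P_{j-1}-s_jP_j .
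$$

The lower block therefore has mass $P_j$ and first moment $-s_jP_j$. Since $1-P_j=s_j^2P_j$, the law has mean zero and the upper center is $1/s_j$. The between-block variance is $P_js_j^2+(1-P_j)s_j^{-2}=1$. Finally, $\operatorname{Var}(\mu)\le1.26^2<1.6$. ∎

The middle atoms discretize a scaled Student law with two degrees of freedom. For that law every cutoff is the midpoint of its two conditional means [11].

### 3.2 One finite-sum problem in each split

For $1\le i\le h$ and $1\le j\le K$, let

$$
u_{ij}=s_j-s_0+e_i,\qquad U_{ij}=(u_{ij}-\rho,\,u_{ij}+\rho).
$$

Thus $u_{ij}$ is the residual of the $i$th atom at the lower quadratic center of middle split $j$. By (3), the $hK$ *cells* $U_{ij}$ are disjoint and lie in $[-1/2,-3h\rho]$.

A *perturbation* is a function $\varphi\in C^\infty(\mathbb R)$ with support in $[-1/2,-3h\rho]$ and $|\varphi''|\le1$, such that each restriction

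$$
\varphi_{ij}(t)=\varphi(u_{ij}+t),\qquad |t|<\rho,
$$

has compact support in $(-\rho,\rho)$. We extend $\varphi_{ij}$ by zero. The associated loss is $G(u)=u^2+\varphi(u)$, and $\Gamma_j$ denotes the cost of middle split $j$ under this loss.

**Proposition 3.2 (Decoupling).** *For every perturbation, $\Gamma_0=C_*$. For $1\le j\le K$, the function*

$$
F_j(t)=P_jt^2+\frac{P_0}{h}\sum_{i=1}^h\varphi_{ij}(t)
$$

*is convex on $[-\rho,\rho]$, and*

$$
\Gamma_j=C_*+\min_{|t|\le\rho}F_j(t). \tag{5}
$$

*If $\varepsilon\le\rho^2$, every $\varepsilon$-optimal split is a middle split.*

Appendix A.1 contains the proof.

### 3.3 Moving a center without changing its cost

From here to the end of Section 4 we take

$$
P_j=\frac{2K+j}{5K},\qquad s_j=\sqrt{1/P_j-1},\qquad \rho=\frac1{400hK},
$$

and denote the law (4) by $\mu_{h,K}$. The map $s\mapsto1/(1+s^2)$ is $1$-Lipschitz, so $s_{j-1}-s_j\ge1/(5K)$ and (3) holds. Here $P_0=2/5$. When $h=2K$, the law is uniform on $5K$ points.

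An *array* is a perturbation that vanishes outside the cells. Its entries $\varphi_{ij}$ may be any functions in $C_c^\infty((-\rho,\rho))$ with $|\varphi_{ij}''|\le1$. A germ query sees at most one entry. *Row $j$* consists of $\varphi_{1j},\dots,\varphi_{hj}$.

We call row $j$ *balanced* on $I=[z-w,z+w]\subseteq[-\rho,\rho]$, where $w>0$, if all its entries are affine on $I$ and

$$
F_j(t)=P_j(t-z)^2\qquad(t\in I).
$$

By convexity, a balanced row has $\Gamma_j=C_*$. The zero row is balanced on $[-\rho,\rho]$.

Fix $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let the integer $A\ge1$ bound $|\chi'|$ and $|\chi''|$, and put $\theta=1/(18A)$.

**Lemma 3.3 (Shifts and drops).** *Suppose row $j$ is balanced on $I=[z-w,z+w]$, and let $S\subseteq\{1,\dots,h\}$ have $\alpha h>0$ elements. Either of the following can be achieved by changing only the entries $\varphi_{ij}$ with $i\in S$, on a compact subset of the interior of $I$.*

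1. *Shift: for any given $z'$ with $|z'-z|\le\theta\alpha w$, the row becomes balanced on $[z'-w',z'+w']$ for all $0<w'\le w/4$.*
2. *Drop: the cost becomes $\Gamma_j=C_*-\theta\alpha w^2$.*

*In both cases the result is again an array.*

*Proof.* For a shift let $\ell(t)=P_j\big((t-z')^2-(t-z)^2\big)$, and for a drop let $\ell(t)=-\theta\alpha w^2$. In both cases $\ell$ is affine, with $|\ell|\le3\theta\alpha w^2$ and $|\ell'|\le2\theta\alpha w$ on $I$. Add

$$
\frac5{2\alpha}\,\chi\Big(\frac{t-z}{w}\Big)\ell(t)
$$

to each entry indexed by $S$. The added function has second derivative at most $\frac52(3A\theta+4A\theta)\le1$ in absolute value. The old entries were affine on $I$, so the new entries form an array.

On $[z-w/2,z+w/2]$ the entries remain affine and $F_j$ changes by $\ell$. This interval contains $[z'-w/4,z'+w/4]$, which proves the first claim. The second follows from convexity and (5). ∎

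## 4. Lower bounds

In Propositions 4.1–4.3 the law is $\mu_{h,K}$. The algorithm uses germ queries and must return an $\varepsilon$-optimal split for every array. A randomized algorithm must do so with probability at least $2/3$.

### 4.1 Deterministic algorithms

We use a resisting oracle in the sense of Nemirovski and Yudin [10]. It moves the centers away from the queries while keeping all middle splits tied.

**Proposition 4.1 (Cost of locating the centers).** *Let $K\ge2$ and $T\ge0$ be integers, let $h=2K$, and suppose that*

$$
\varepsilon<\tfrac12\theta\rho^2(\theta/4)^{2T}.
$$

*Every deterministic algorithm needs a budget of at least $(T+1)K(K-1)/2$.*

*Proof.* Start with the zero array. Maintain for each row $j$ an interval $I_j$ on which it is balanced, initially $[-\rho,\rho]$. Answer each query according to the current array. A past query $u_{ij}+t\in U_{ij}$ is *live* if $t\in I_j$.

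Suppose that row $j$ reaches $K$ live queries, and write $I_j=[z-w,z+w]$. Choose a set $S$ of $K$ indices $i$ whose cells $U_{ij}$ contain no live query. The two intervals with centers $z\pm\theta w/2$ and half-width $\theta w/4$ are disjoint. One of them therefore contains the offsets $t$ of at most $K/2$ live queries. Shift the row to that interval, using $S$ and $\alpha=1/2$, and make it the new $I_j$.

This changes no earlier answer. Each shift requires at least $K/2$ new queries in its row, and after each update every row has fewer than $K$ live queries.

Suppose the algorithm stops after fewer than $(T+1)K(K-1)/2$ queries. Since $\varepsilon\le\rho^2$, it must return a middle split $j_0$. Some row $j\ne j_0$ has received fewer than $(T+1)K/2$ queries. That row has been shifted at most $T$ times, so its half-width is $w\ge\rho(\theta/4)^T$.

Apply a drop to row $j$, using $K$ indices without live queries. All answers remain valid, but now $\Gamma_{j_0}-\Gamma_j=\theta w^2/2>\varepsilon$. The algorithm fails on this array. ∎

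### 4.2 Randomized algorithms at moderate accuracy

The next argument adapts the change of measure used for best-arm identification by Mannor and Tsitsiklis [9] to sampling without replacement.

**Proposition 4.2 (Cost of comparing the rows).** *Let $K\ge6$ and $d\ge1$ be integers, and let $h=16d^2$. Suppose that $0<\beta\le\rho^2/A$ and $\varepsilon<\beta/(10\sqrt h)$. Every randomized algorithm needs a budget of at least $hK/16$, even for arrays of the form*

$$
\varphi_{ij}(t)=-\beta\,\xi_{ij}\,\chi(t/\rho),\qquad \xi_{ij}\in\{0,1\}.
$$

*Proof.* For these arrays (5) gives

$$
\Gamma_j=C_*-\frac{2\beta}{5h}\sum_i\xi_{ij}.
$$

We may assume that a query in $U_{ij}$ reveals the bit $\xi_{ij}$. Under $\mathbb P_0$, let the rows be independent and uniform among those with $h/2$ ones. Under $\mathbb P_j$, let row $j$ instead be uniform among those with $h/2+d$ ones. Since $2\beta d/(5h)=\beta/(10\sqrt h)$, the only correct output under $\mathbb P_j$ is middle split $j$.

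Fix $j$, and interrupt the algorithm if it attempts to read more than $h/4$ distinct bits of row $j$. Let $E_j$ be the event that it is interrupted or returns $j$.

Suppose $\nu<h/4$ bits of row $j$ have been read. Under $\mathbb P_0$, the next new bit equals one with conditional probability $q\in[1/3,2/3]$. Under $\mathbb P_j$ this probability is $q'=q+d/(h-\nu)$. The relative entropy of the second Bernoulli law with respect to the first is at most $(q'-q)^2/(q(1-q))$. Other rows contribute nothing. By the chain rule, the relative entropy of the interrupted transcripts, including the algorithm's coins, is at most

$$
\frac h4\cdot\frac92\Big(\frac{4d}{3h}\Big)^2=\frac18 .
$$

Pinsker's inequality gives $\mathbb P_j(E_j)\le\mathbb P_0(E_j)+1/4$.

A run with budget $Q$ reads more than $h/4$ bits in at most $4Q/h$ rows. Hence $\sum_j\mathbb P_0(E_j)\le1+4Q/h$. Correctness requires $\mathbb P_j(E_j)\ge2/3$, so averaging over $j$ yields

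$$
\frac23\le\frac14+\frac1K+\frac{4Q}{hK}.
$$

For $K\ge6$ this gives $Q\ge hK/16$. ∎

Take $K=8d^2$ and let $\beta$ be arbitrarily small. The proposition shows that finding an exactly optimal split of a uniform law on $m=40d^2$ points requires at least $m^2/200$ randomized queries, within any $C^\infty$ neighborhood of the quadratic loss.

### 4.3 Randomized algorithms at high accuracy

**Proposition 4.3 (Cost of nested searches).** *Let $K\ge6$ and $T\ge0$ be integers, let $h=2K$, and suppose that*

$$
\varepsilon<\frac{\theta\rho^2}{h}\Big(\frac{\theta}{3h^2}\Big)^{2T}.
$$

*Every randomized algorithm needs a budget of at least $(T+1)hK/24$.*

Appendix A.2 contains the proof. Each row undergoes $T$ random shifts, and each shift is hidden in one random entry. To follow a shift, the algorithm must find that entry or guess the new interval. Either task costs order $h$ queries.

### 4.4 Choice of parameters

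We now prove the lower bounds in Theorem 2.3. After the rescaling (2), the three propositions give absolute constants $c>0$ and $\lambda\in(0,1)$ with the following properties.

- **(a)** If $2\le K\le m/5$ and $\varepsilon\le cK^{-4}\lambda^T$, then $D(m,\varepsilon)\ge(T+1)K^2/4$.
- **(b)** If $K\ge6$, $h=16d^2$, $2h+K\le m$ and $\varepsilon\le cK^{-2}h^{-5/2}$, then $R(m,\varepsilon)\ge hK/16$.
- **(c)** If $m\ge m_0$, $K=\lfloor m/5\rfloor$ and $\varepsilon\le m^{-6-5T}$, then $R(m,\varepsilon)\ge(T+1)K^2/12$.

For (c), note that $\theta\rho^2/h\asymp m^{-5}$ and $(\theta/(3h^2))^2\asymp m^{-4}$. We take $m_0\ge64$ large enough and $\varepsilon_0$ small enough that every $K$ chosen below is at least $6$.

In (a), take $K=\lfloor c_1\min\{m,\varepsilon^{-1/4}\}\rfloor$ with $c_1=\min\{1/5,c^{1/4}\}$. Take $T=0$ if $\varepsilon\ge m^{-4}$, and $T=\lfloor\log(m^4\varepsilon)/\log\lambda\rfloor$ otherwise. This gives both deterministic bounds, on uniform laws.

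In (b), let $c_2=\min\{1/2,\sqrt c/32\}$. If $\varepsilon\ge m^{-2}$, take $h=16$ and $K=\lfloor c_2\varepsilon^{-1/2}\rfloor$. If $m^{-9/2}\le\varepsilon\le m^{-2}$, put

$$
H=(m^2\varepsilon)^{-2/5}\in[1,m],\qquad K=\lfloor c_2m\rfloor,\qquad d=\max\{1,\lfloor\sqrt H/8\rfloor\}.
$$

Then $h\asymp H$ and $h\le\min\{16H,m/4\}$. The hypotheses of (b) hold, and $hK\asymp m^{1/5}\varepsilon^{-2/5}$.

At $\varepsilon=m^{-9/2}$ this bound has order $m^2$. Monotonicity in $\varepsilon$ therefore covers $m^{-6}\le\varepsilon\le m^{-9/2}$. For smaller $\varepsilon$, use (c) with the largest admissible $T$, for which $T+1\asymp\log(1/\varepsilon)/\log m$. ∎

## 5. Matching algorithms

We return to arbitrary instances satisfying Assumption 2.1. No smoothness or strong convexity is used in this section.

### 5.1 One interpolant for all blocks

The first part of the next lemma is the classical approximation rate for convex functions; see Rote [15].

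**Lemma 5.1 (Interpolation and refinement).** *Let $0<\delta\le1$.*

1. *With $O(\delta^{-1/2})$ queries one can construct a convex piecewise affine function $\widehat G$ such that $0\le\widehat G-G\le\delta$ on $[-1,1]$.*
2. *Without further queries one obtains, for every block $B$, a compact interval $J_B\subseteq[0,1]$ that contains a minimizer of $f_B$ and on which $f_B\le v_B+2\delta$.*
3. *For $0<\varepsilon\le\delta$ and any one block, $O(m\log(2\delta/\varepsilon))$ further queries give a point $a$ and its value $f_B(a)\le v_B+\varepsilon/2$.*

*Proof.* Starting from $[-1,1]$, bisect an interval $[l,r]$ whenever

$$
(r-l)\big(G'_-(r)-G'_+(l)\big)>\delta .
$$

At depth $k$ the slope increments sum to at most $2$, so at most $\min\{2^k,2^{2-k}/\delta\}$ intervals are bisected. The sum over $k$ is $O(\delta^{-1/2})$. Linear interpolation on the final intervals proves the first claim.

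Let $\widehat f_B$ be the block objective for $\widehat G$, and set

$$
J_B=\Big\{a\in[0,1]:\widehat f_B(a)\le\min_{[0,1]}\widehat f_B+\delta\Big\}.
$$

The second claim follows from $0\le\widehat f_B-f_B\le\delta$.

For the third claim we may assume that $J_B$ has positive length. Perform $k$ bisection steps on $J_B$, using the sign of the right derivative of $f_B$. Each step costs at most $m$ queries. The final interval has length $2^{-k}|J_B|$ and contains a minimizer. One endpoint of $J_B$ is at distance at least $|J_B|/2$ from this minimizer. By convexity, the endpoint of the final interval on the same side has value at most $v_B+2^{2-k}\delta$. Take $k=\lceil\log_2(8\delta/\varepsilon)\rceil$ and return the better endpoint. ∎

With $\delta=\varepsilon$, an optimal split for $\widehat G$ is $\varepsilon$-optimal for $G$. Hence

$$
R(m,\varepsilon)\le D(m,\varepsilon)=O(\varepsilon^{-1/2}).
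$$

If $\varepsilon\le m^{-4}$, take $\delta=m^{-4}$ and refine all blocks. This gives for each $j$ a number in $[C_j,C_j+\varepsilon]$, and the smallest of these identifies an $\varepsilon$-optimal split. The cost is $O(m^2\log(2/(m^4\varepsilon)))$, which completes the deterministic part of Theorem 2.3.

### 5.2 Sampling the interpolation error

The middle range requires a rate for noisy scalar convex minimization without logarithmic factors. Such a rate was established by Carpentier, Rouyer, Tsybakov and Akhavan [3]. Appendix A.3 proves the form needed here. As in their work, the proof shrinks the range of the function while controlling the increase of its minimum.

**Lemma 5.2 (Noisy minimum values).** *Let $f$ be continuous and convex on a compact interval $J$, with $\max_Jf-\min_Jf\le\sigma$. Suppose that at every point one can draw independent unbiased estimates of $f$ with variance at most $\sigma^2$. For $0<\eta\le\sigma$, one can estimate $\min_Jf$ within $\eta$, with probability at least $3/4$, from $O(\sigma^2/\eta^2)$ draws.*

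**Proposition 5.3 (The middle range).** *If $\varepsilon\le m^{-2}$, then $R(m,\varepsilon)=O(m^{1/5}\varepsilon^{-2/5})$.*

*Proof.* Apply Lemma 5.1 with $\delta=(\varepsilon^2/m)^{2/5}\in[\varepsilon,1]$. If an index $i$ is drawn with probability $p_i$, then

$$
\widehat f_B(a)-\mathbf 1_{\{i\in B\}}(\widehat G-G)(x_i-a)
$$

is an unbiased estimate of $f_B(a)$. It has variance at most $\delta^2$ and costs at most one query. Apply Lemma 5.2 on $J_B$ with $\sigma=2\delta$, and take medians of independent repetitions. For $\eta\le\delta$ and $\alpha\le1/2$, this estimates any one split cost within $\eta$, with failure probability at most $\alpha$, using $O((\delta/\eta)^2\log(1/\alpha))$ queries.

We select a split by the median elimination method of Even-Dar, Mannor and Mansour [4]. In round $k\ge1$, estimate the costs of the surviving splits with

$$
\eta_k=(3/4)^k\varepsilon/6,\qquad \alpha_k=2^{-k}/10 .
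$$

Keep the half with the smallest estimates, rounding up, and stop when one split remains.

By Markov's inequality, with probability at least $1-3\alpha_k$ the estimate of a fixed best survivor is accurate and fewer than half of all estimates are inaccurate. Then either this survivor is kept, or an accurately estimated split with no larger estimate is kept. The least surviving cost thus increases by at most $2\eta_k$. Since $\sum_k2\eta_k=\varepsilon$ and $\sum_k3\alpha_k<1/3$, the output is $\varepsilon$-optimal with probability at least $2/3$.

At most $4m2^{-k}$ splits enter round $k$. The total number of queries is therefore

$$
O\Big(\delta^{-1/2}+\frac{m\delta^2}{\varepsilon^2}\sum_{k\ge1}k(8/9)^k\Big)=O(m^{1/5}\varepsilon^{-2/5}).\qquad ∎
$$

### 5.3 Randomized refinement

At high accuracy we combine exact passes over a block with sampled corrections. This is the variance reduction principle of Johnson and Zhang [8]. The resulting gain of $\log m$ parallels the gain found in [7] for smooth strongly convex sums.

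**Lemma 5.4 (Faster refinement of one block).** *Let $0<\varepsilon\le1/m$. For any block $B$, a randomized procedure returns a point $a$ and its value $f_B(a)\le v_B+\varepsilon/2$. Its output is always correct, and its expected number of queries is $O(m\log(1/\varepsilon)/\log m)$.*

Appendix A.4 contains the proof. Apply the lemma to all blocks and return the split with the smallest computed cost. If we stop at three times the bound on the expected total number of queries, the success probability is at least $2/3$. This proves the last upper bound and completes the proof of Theorem 2.3.

## 6. A single loss that encodes satisfiability

Theorem 2.3 leaves open whether every known, easily evaluated smooth loss has a fast routine of its own. We give conditional evidence that it does not.

For a fixed loss, consider the following *split problem*. The input is an integer $b$ and a law with $m$ atoms in $[-3/2,3/2]$, whose locations and weights are rationals of at most $b$ bits. The required output is a $2^{-b}$-optimal split.

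**Theorem 6.1 (One hard loss).** *There is a loss $G_*\in C^\infty(\mathbb R)$, with $G_*(0)=G_*'(0)=0$ and $1\le G_*''\le3$, that has the following properties.*

1. *At a rational point, $G_*$ and $G_*'$ can be evaluated within $2^{-b}$ in time polynomial in $b$ and the bit length of the point.*
2. *Suppose the split problem for $G_*$ can be solved in time $m^{2-\kappa}b^{O(1)}$ for some $0<\kappa\le1$. Then satisfiability of Boolean circuits with $N$ inputs and size $S\ge N$ can be decided in time $2^{(1-\kappa/2)N}S^{O(1)}$.*

*The implication holds both for deterministic and for bounded-error randomized algorithms.*

By the first property, the scan with $O(b)$-bit arithmetic solves the split problem for $G_*$ in time $m^2b^{O(1)}$. The conclusion of the second would in particular give an exponential speedup for CNF formulas of unbounded width. Brunner et al. [2] record that this question remains open after the recent refutations of the Exponential Time Hypothesis, which we do not assume. Dividing the inputs of a circuit into two halves, as we do below, is the standard device of Williams [16].

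*Proof.* Pad each circuit so that $N=2n\ge2$. Encode circuits by a standard prefix-free binary code $w$, with $\max\{3,N\}\le|w|\le S^{O(1)}$, that can be produced and decoded in polynomial time. The words

$$
\omega=w\,v\,0\,z,\qquad v,z\in\{0,1\}^n,
$$

over all circuits form a prefix-free set. Call $\omega$ *accepting* if the circuit $w$ accepts $(v,z)$. Define

$$
\rho_\omega=2^{-|\omega|-4},\qquad u_\omega=-\frac14+\frac18\sum_{k=1}^{|\omega|}\omega_k2^{-k}+\rho_\omega .
$$

The open intervals with centers $u_\omega$ and half-widths $\rho_\omega$ are disjoint and lie in $[-1/4,-1/8]$. Put

$$
G_*(u)=u^2-\frac1A\sum_{\omega\text{ accepting}}2^{-|\omega|^2}\rho_\omega^2\,\chi\Big(\frac{u-u_\omega}{\rho_\omega}\Big). \tag{6}
$$

The summands have disjoint supports. For each fixed $k$, the sup norms of their $k$th derivatives tend to zero as $|\omega|\to\infty$. Every differentiated series therefore converges uniformly, so $G_*$ is smooth and $|G_*''-2|\le1$.

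Take for $\chi$ the usual cutoff built from $e^{-1/t}$, so that $\chi$ and $\chi'$ are polynomial-time computable. Words longer than $b$ contribute less than $2^{-b-1}$ to (6) and to its derivative. Among the remaining words, only prefixes of the binary expansion of $8u+2$ can contribute. Checking these prefixes proves the first property.

Now fix a circuit $w$. Set

$$
L=|w|+2n+1,\qquad h=K=2^n,\qquad \rho=2^{-L-4}.
$$

For fixed $v$, the points $u_{wv0z}$ have the form $c_v+e_i$, $1\le i\le h$. Consecutive numbers $c_v$ differ by $4h\rho=2^{-|w|-n-3}<1/100$. Order the strings $v$ so that $c_{v_1}>\dots>c_{v_K}$, and take

$$
s_0=\frac54,\qquad s_j=\frac54+c_{v_j}\in(1,9/8).
$$

Condition (3) holds. The law (4) has $m=3\cdot2^n$ atoms, whose locations and weights are rationals of $O(L)$ bits. It can be written down in time $2^nS^{O(1)}$.

The cells of this law are exactly the intervals of the words $wv0z$. Thus $G_*(u)-u^2$ is a perturbation in the sense of Section 3.2, and Proposition 3.2 gives $\Gamma_0=C_*$ and

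$$
\Gamma_j=C_*-\frac{P_0\,2^{-L^2}\rho^2}{Ah}\,\#\{z:\ w\text{ accepts }(v_j,z)\}\qquad(1\le j\le K).
$$

Choose $b=O(L^2)$ at least as large as the bit length of the data, and such that $2^{-b}$ is smaller than the displayed coefficient. In particular $2^{-b}\le\rho^2$.

If the circuit is satisfiable, every $2^{-b}$-optimal split is a middle split $j\ge1$ for which $v_j$ extends to an accepting assignment. Run the assumed algorithm. If it returns a middle split $j\ge1$, test all $2^n$ extensions of $v_j$, and accept exactly when one of them is satisfying. Otherwise reject. The total time is $2^{(2-\kappa)n}S^{O(1)}$. ∎

## 7. Discussion

The gap in [13] between the named losses and a general convex loss is intrinsic to the evaluation model. Smoothness, strong convexity and access to higher derivatives do not close it. What does help is a larger tolerance, since one interpolant can then serve every block. Randomization saves at most a factor of order $m^{1/5}$, attained at $\varepsilon=m^{-4}$. For $\varepsilon\le m^{-5}$ it saves only a factor of order $\log m$.

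The lower bounds ask for very little output: one nearly optimal split, without its cost or levels. They therefore apply to algorithms that return the whole cutoff profile or a certified list of candidates. They also apply to approximation within a factor $1+\varepsilon$, because the hard instances have optimal cost below one.

The results have several limits. The upper bounds in Theorem 2.3 count evaluations and do not assert the same bounds on arithmetic. The hard laws have many nearly tied splits, and a margin condition may permit faster methods. The hard losses are smooth but not analytic. The first two randomized lower bounds and Theorem 6.1 allow unequal weights. Finally, we have not determined the complexity for three or more regimes.

## Appendix A. Deferred proofs

### A.1 Proof of Proposition 3.2

We have $1\le G''\le3$ and $G(0)=G'(0)=0$. Hence $G$ is convex and $u^2/2\le G(u)\le3u^2/2$. Also, $G(u)=u^2$ outside $[-1/2,-3h\rho]$, and $h\rho\le1/400$.

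**Upper block of middle split $j$.** Let $|b-1/s_j|\le\rho$. The middle atoms have residuals at most $9/40-4/5+\rho<-1/2$, and the atoms of the right cluster have residuals at least $-h\rho$. The block objective thus agrees with the quadratic one near the quadratic minimizer $1/s_j$. By convexity, the two objectives have the same minimum.

**Lower block of middle split $j$.** Write the level as $a=-s_j-t$, with $|t|\le\rho$. The middle atoms have positive residuals. If $j=0$, the left cluster has residuals at least $-h\rho$, and the preceding argument gives $\Gamma_0=C_*$.

If $j\ge1$, the residuals of the left cluster are $u_{ij}+t$. The block objective then equals its quadratic minimum plus $F_j(t)$, so $F_j$ is convex. Near both ends of $[-\rho,\rho]$ we have $F_j(t)=P_jt^2$. The derivative is therefore negative near $-\rho$ and positive near $\rho$, and the global minimum of the block objective is attained in this interval. This proves (5).

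**Splits that cut a cluster.** Each cluster has mass at least $16/41>0.39$ and diameter at most $1/200$. Its atoms have absolute value at least $0.7975$. Consider a split that cuts the left cluster, with optimal levels $a$ and $b$. The level $a$ lies in the convex hull of that cluster.

If $b\le-3/4$, the right cluster alone costs at least $0.39\cdot(3/2)^2>C_*+1/4$. If $b>-3/4$, every atom $x$ of the left cluster satisfies

$$
G(x-b)-G(x-a)\ge\tfrac12(0.0475)^2-\tfrac32(0.005)^2>0.001 .
$$

In that case, move the rest of the cluster to the lower block while keeping $a$ and $b$. This produces middle split $0$ and lowers the cost by more than $1/(3000h)$. In both cases the original cost exceeds $\min_j\Gamma_j+1/(3000h)$.

The same estimates apply to a split that cuts the right cluster, with the cases $a\ge3/4$ and $a<3/4$ and with middle split $K$. Since $\rho^2<1/(3000h)$, the last assertion of the proposition follows. ∎

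### A.2 Proof of Proposition 4.3

**The random losses.** For every row and every level $0\le\tau\le T$, draw an independent uniform *secret* $(i_\tau,k_\tau)\in\{1,\dots,h\}^2$. We suppress the row index.

Start from $I_0=[-\rho,\rho]$. The interval $I_\tau=[z-w,z+w]$ has $h$ disjoint *children*, with centers $z+k\theta w/h^2$ for $1\le k\le h$ and half-width $\theta w/(3h^2)$. They are contained in $I_\tau$. For $\tau<T$, let $I_{\tau+1}$ be child $k_\tau$, and shift the row to it by Lemma 3.3 with $S=\{i_\tau\}$ and $\alpha=1/h$.

Starting from the zero array, these shifts define a loss $G_0$ for which all middle splits are tied. Obtain $G_j$ from $G_0$ by a drop in row $j$, on $I_T$ and with $S=\{i_T\}$. The drop exceeds $\varepsilon$, so middle split $j$ is the only correct output for $G_j$.

**Disclosure of the secrets.** Fix the coins of an algorithm with budget $Q$ and run it on $G_0$. For the analysis we disclose the secrets of each row in order of level.

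Consider a query $u_{ij}+t\in U_{ij}$, and let $\tau$ be the first undisclosed level of row $j$. The interval $I_\tau$ is determined by the disclosed secrets. If there is no undisclosed level, or if $t\notin I_\tau$, the disclosed secrets determine the answer. Otherwise perform the following *test*:

$$
\text{is } i=i_\tau,\text{ or does } t\text{ belong to child } k_\tau\text{ of } I_\tau\,?
$$

If the test fails, no shift of level $\tau$ or higher affects the queried germ. The disclosed secrets again determine the answer. If the test succeeds, disclose $(i_\tau,k_\tau)$ and process the same query at the next level.

The whole run is thus determined by the test outcomes and the disclosed secrets. Each query causes at most one failed test.

**The number of disclosures.** Let $Z$ be the number of successful tests. There are at most $Q+Z$ tests in all. A failed test excludes one value of $i_\tau$ and at most one value of $k_\tau$. After $\nu$ failures on a secret, that secret is conditionally uniform on a product of two sets of size at least $h-\nu$. If $\nu\le h/2$, the next test on it succeeds with conditional probability at most $4/h$. At most $2Q/h$ secrets undergo more than $h/2$ failures. Consequently

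$$
\mathbb EZ\le\frac4h(Q+\mathbb EZ)+\frac{2Q}h .
$$

Since $h\ge8$, we obtain $\mathbb EZ\le12Q/h$.

**Conclusion.** The runs on $G_0$ and $G_j$ coincide unless the first makes a query in row $j$ with $i=i_T$ and $t\in I_T$. Once such a query has been processed, all $T+1$ secrets of row $j$ are disclosed. The runs therefore differ for at most $Z/(T+1)$ values of $j$. Among the other values of $j$, the common output is correct for at most one. Averaging over $j$, the secrets and the coins gives

$$
\frac23\le\frac1K+\frac{12Q}{hK(T+1)} .
$$

As $K\ge6$, it follows that $Q\ge(T+1)hK/24$. ∎

### A.3 Proof of Lemma 5.2

Choose an integer $k_0$ such that $\gamma_0=2^{-k_0}\sigma\in(\eta/8,\eta/4]$, and put $\gamma_k=2^k\gamma_0$. We construct intervals $J=J_{k_0}\supseteq\dots\supseteq J_0$ such that, when all estimates below are accurate,

$$
\max_{J_k}f-\min_{J_k}f\le\gamma_k,\qquad \min_{J_{k-1}}f\le\min_{J_k}f+2^{-k}\gamma_0 . \tag{7}
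$$

Let $k\ge1$. If $J_k$ is a point, keep it. Otherwise rescale $J_k$ to $[0,1]$, and let

$$
J'=[4^{-k}/2,\ 1-4^{-k}/2],\qquad v=\min_{J'}f .
$$

The map $a\mapsto(1-4^{-k})a+4^{-k}/2$ sends $[0,1]$ into $J'$. Convexity therefore gives

$$
v\le\min_{J_k}f+4^{-k}\gamma_k=\min_{J_k}f+2^{-k}\gamma_0 .
$$

Convexity also bounds the slopes of $f$ at $a\in(0,1)$ by $\gamma_k/\min\{a,1-a\}$ in absolute value. Start at $4^{-k}/2$ and multiply repeatedly by $17/16$, replacing the first point beyond $1/2$ by $1/2$. Reflect these points about $1/2$. The resulting grid of $J'$ has $O(k)$ points, and $f$ varies by at most $\gamma_k/16$ on each grid cell.

Estimate all grid values within $\gamma_k/16$, with total failure probability at most $2^{-k}/8$. Medians of sample means achieve this with $O(k^2\sigma^2/\gamma_k^2)$ draws. Let $\widehat v$ be the smallest estimate. Let $J_{k-1}$ be the convex hull of the grid points whose estimates are at most $\widehat v+3\gamma_k/16$.

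Suppose the estimates are accurate. Then

$$
v-\gamma_k/16\le\widehat v\le v+2\gamma_k/16 .
$$

Both endpoints of a grid cell containing a minimizer over $J'$ have estimates at most $v+2\gamma_k/16$, so both are retained. Hence $\min_{J_{k-1}}f=v$. Every retained point has value at most $v+6\gamma_k/16$, and by convexity this bound holds throughout $J_{k-1}$. This proves (7).

Finally, every point of $J_0$ has value within $2\gamma_0$ of $\min_Jf$. Estimate one such value within $\gamma_0$, with failure probability at most $1/8$. With probability at least $3/4$, the total error is at most $3\gamma_0\le\eta$. The number of draws is

$$
O\Big(\frac{\sigma^2}{\gamma_0^2}\Big(1+\sum_{k\ge1}k^24^{-k}\Big)\Big)=O(\sigma^2/\eta^2).\qquad ∎
$$

### A.4 Proof of Lemma 5.4

The right derivative of $f_B$ is

$$
g=\sum_{i\in B}p_ig_i,\qquad g_i(a)=-G'_-(x_i-a).
$$

On $[0,1]$, each $g_i$ is nondecreasing and bounded by $1$ in absolute value, and $g(1)\ge0$. If $g(0)\ge0$, then $0$ is a minimizer and we are done.

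Otherwise, call $[l,r]$ a *bracket* if $g(l)<0\le g(r)$. Put $V=g(r)-g(l)$, and call $(r-l)V$ the *size* of the bracket. A bracket contains a minimizer, so

$$
f_B(l)-v_B\le(r-l)V .
$$

The initial bracket $[0,1]$ has size at most $2$. Let $M=8\lceil m^{1/4}\rceil$. We show that $O(m)$ expected queries reduce the size to at most $4/M\le m^{-1/4}$ times its current value.

Compute all $g_i(l)$ and $g_i(r)$. Draw $i\in B$ with probability $p_i(g_i(r)-g_i(l))/V$. For $a\in[l,r]$, the quantity

$$
g(l)+V\,\frac{g_i(a)-g_i(l)}{g_i(r)-g_i(l)}
$$

is an unbiased estimate of $g(a)$. It lies in an interval of length $V$ and costs one query.

Divide $[l,r]$ into $M$ equal cells. At each interior grid point, average $M^3$ independent estimates. This costs at most $M^4=O(m)$ queries. By Chebyshev's inequality and a union bound, all errors are at most $V/M$ with probability at least $3/4$.

Assume this event occurs. Call a grid point *undecided* if its estimate has absolute value at most $V/M$. At an undecided point $|g|\le2V/M$, and at every other interior grid point the estimate has the correct sign.

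If there are undecided points, compute $g$ exactly at the first and last of them, $t'$ and $t''$. If $g(t')<0\le g(t'')$, then $[t',t'']$ is a bracket with $g(t'')-g(t')\le4V/M$. Otherwise, monotonicity determines at every undecided point whether $g$ is negative. In that case, and also when there are no undecided points, we have identified a grid cell that is a bracket. In all cases the new size is at most $4/M$ times the old one.

Verify the proposed bracket and its size by exact evaluation at its endpoints. Repeat the trial if there is no proposal or the verification fails. Every accepted bracket is valid, and the expected number of trials is at most $4/3$.

After $\lceil4\log(4/\varepsilon)/\log m\rceil$ accepted steps the size is at most $\varepsilon/2$. Return $l$ and $f_B(l)$. For $\varepsilon\le1/m$, the expected number of queries is $O(m\log(1/\varepsilon)/\log m)$. ∎
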